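\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lb}{\underline{b}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Strong and block-uniform consistency of self-normalized block sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-normalized block sampling gives confidence intervals for the mean of a stationary time series without knowledge of its memory or its tails. For functions of Gaussian processes, Bai, Taqqu and Zhang proved that the estimated distribution converges in probability along one deterministic sequence of block sizes. We strengthen this to convergence that is simultaneous over block sizes and holds almost surely. In the usual long memory models, this validates every data-driven block size that diverges and is $o(n)$ in probability. We also determine exactly which block sizes $b_n=\lfloor n/K_n\rfloor$, with $K_n$ non-decreasing, give almost sure convergence. The necessary and sufficient condition is $K_n^{1-2d}/\log\log n\to\infty$ under long memory with parameter $d$, $K_n/\log\log n\to\infty$ under short memory, and $\sum_n n^{-1}K_n^{1-\alpha}<\infty$ when tails of index $\alpha$ dominate.
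\end{abstract}

\noindent{\small AMS subject classifications: Primary 62G09; secondary 60F15, 60G18.\\
Key words and phrases: subsampling; self-normalization; strong consistency; data-driven block size; long memory; heavy tails.}

\section{Introduction}

Let $X_1,\ldots,X_n$ be a stretch of a stationary process with mean $\mu$, and let $\bar X_n$ be its average. In most models $n^{1-H}\ell(n)^{-1}(\bar X_n-\mu)$ has a limit law for some $H\in(0,1)$ and some slowly varying $\ell$. Short-range dependence with finite variance gives $H=1/2$ and a normal limit. Tails of index $\alpha\in(1,2)$ give $H=1/\alpha$ and a stable limit, and long-range dependence gives $H>1/2$ and a multiple Wiener--It\^o integral. Since the regime is rarely known, one would like an inference procedure that does not depend on it.

Block sampling under long-range dependence was studied by \citet{HJL}, \citet{NL}, \citet{JMP} and \citet{ZHWW}. \citet{BTZ} combined it with the normalizer of \citet{Lobato} and \citet{Shao}, and proved that the resulting \emph{self-normalized block sampling} (SNBS) is consistent in all three regimes. Their main result, Theorem 3.1, concerns functions of Gaussian processes and requires a condition on canonical correlations between blocks. \citet{BW} verified that condition for a large range of block sizes, and \citet{BT} did so for all $b_n=o(n)$. More recently, \citet{ZLN} studied block selection for variance estimation, and \citet{BGY} extended subsampling to sequential stopping.

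The theorem of \citet{BTZ} and its refinements give convergence in probability along a single deterministic sequence $b_n$. They therefore do not cover a block size chosen from the data. Nor do they say whether the estimate settles down as one record grows. Both questions have been studied under weak dependence. For i.i.d.\ data, \citet{PR} obtained almost sure convergence of subsampling when the centering error vanishes almost surely and $\sum_n\exp(-cn/b_n)<\infty$ for all $c>0$, which essentially asks that $n/b_n$ grow faster than $\log n$. \citet{PRW} treated data-dependent block sizes for independent and mixing data, and \citet{DPR} gave almost sure results for weakly dependent series. We know of no such result for SNBS under long memory, and of no necessary and sufficient block size condition for its almost sure convergence.

The present paper answers both questions. Theorem \ref{thm:main} contains the theorem of \citet{BTZ} as a special case. It removes their continuity hypothesis on the limit law, makes the convergence uniform over block sizes, and gives almost sure convergence with no added moment assumption. Theorem \ref{thm:sharp} then finds the exact boundary of almost sure convergence in each of the three regimes. Convergence in probability holds for all $b_n=o(n)$ in all of them, but the three boundaries are different.

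The plan of combining an exponential inequality with a union bound is that of \citet{PR} and \citet{PRW}. Under long memory we get the inequality from the Gaussian H\"older inequality of \citet{CDP}, a form of the Brascamp--Lieb inequality that extends the decoupling inequality of \citet{KLS}. A comparison of neighboring block sizes and the maximal ergodic theorem reduce the union bound to a geometric grid, which is where the iterated logarithm comes from.

Section \ref{sec:method} describes the method. Section \ref{sec:theory} contains the results and their proofs, and Section \ref{sec:examples} applies them to specific models.

\section{Self-Normalized Block Sampling}\label{sec:method}

Write $S_i(k)=\sum_{j=i}^{i+k-1}(X_j-\mu)$ and $S(k)=S_1(k)$. For the block of length $b$ starting at $i$, put
\[
D_{i,b}=\Big\{\frac1b\sum_{k=1}^b\Big(S_i(k)-\frac kbS_i(b)\Big)^2\Big\}^{1/2},\qquad
M_{i,b}=\max_{1\le k\le b}|S_i(k)|.
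\]
Inference is based on $T_n^*=S(n)/D_{1,n}$. Its distribution function is estimated by
\[
\widehat F_{n,b}(x)=\frac1{n-b+1}\sum_{i=1}^{n-b+1}\I\Big\{\frac{S_i(b)-b(\bar X_n-\mu)}{D_{i,b}}\le x\Big\},
\]
which does not involve $\mu$. A ratio with zero denominator is set to $0$.

As in \citet{BTZ}, the basic hypothesis is that
\begin{equation}\label{eq:fclt}
\{S(\lfloor nt\rfloor)/a_n,\ 0\le t\le1\}\Rightarrow\{Y(t),\ 0\le t\le1\},\qquad a_n=n^H\ell(n),
\end{equation}
in the Skorokhod $M_2$ topology. Here $0<H<1$, $\ell$ is slowly varying, and $Y$ is $H$-self-similar with stationary increments. As there, $Y$ is nonzero in the sense that
\[
D=\Big[\int_0^1\{Y(s)-sY(1)\}^2ds\Big]^{1/2}>0\quad\text{almost surely.}
\]
An $M_2$-convergent sequence is uniformly bounded and converges at the continuity points of its limit, and $t=1$ is almost surely such a point. Hence (\ref{eq:fclt}) implies that $\{M_{1,b}/a_b\}$ is tight, and that
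\[
V_{i,b}=(S_i(b),D_{i,b})/a_b
\]
converges in distribution as $b\to\infty$ to $(Y(1),D)$. We denote the law of $(Y(1),D)$ by $\nu$. In particular $T_n^*$ converges in distribution to $Y(1)/D$, whose distribution function we denote by $F$.

We consider \emph{admissible ranges} of block sizes, that is, integers $\lb_n\le b_n$ with $\lb_n\to\infty$ and $b_n=o(n)$. The errors of interest are
\[
\Delta_{n,b}=\sup_x|\widehat F_{n,b}(x)-F(x)|,\qquad
\overline\Delta_n=\max_{\lb_n\le b\le b_n}\Delta_{n,b}.
\]
Let $\nu_{n,b}$ be the empirical measure of $V_{1,b},\ldots,V_{n-b+1,b}$, and define the centering error
\[
u_{n,b}=b(\bar X_n-\mu)/a_b.
\]
Then $\widehat F_{n,b}$ is the distribution function of $(y-u_{n,b})/z$ under $\nu_{n,b}(dy,dz)$. By regular variation and Potter's bounds, for each $\epsilon>0$,
\begin{equation}\label{eq:u}
\max_{b\le b_n}|u_{n,b}|\le C|u_{n,b_n}|\le C_\epsilon\frac{|S(n)|}{a_n}\Big(\frac{b_n}n\Big)^{1-H-\epsilon}.
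\end{equation}
The left side therefore always tends to $0$ in probability. Throughout, $c$ and $C$ are positive constants that may change from line to line.

\section{Asymptotic Theory}\label{sec:theory}

We begin with four lemmas that need no model assumption beyond (\ref{eq:fclt}). The first uses the roughness of self-similar paths with $H<1$, in the spirit of \citet{Vervaat}.

\begin{lemma}\label{lem:cont}
The distribution function $F$ is continuous.
\end{lemma}

\begin{proof}
Let $A(t)=t^{-1}\int_0^tY(s)^2ds$ and $B(t)=t^{-2}\int_0^tsY(s)ds$. Both are pathwise Lipschitz on $[t_0,1]$, where $t_0=1/2$. Put $U(t)=(Y(t),A(t),B(t))$. Let $Q(y,a,b)$ be a polynomial whose zero set is invariant under $(y,a,b)\mapsto(cy,c^2a,cb)$ for $c>0$. We claim that the event
\[
E=\{Q(U(t_0))=0,\ \partial_yQ(U(t_0))\ne0\}
\]
is null.

By right continuity, $P\{Q(U(t))=0,\ Q(U(t_0))\neq0\}\to0$ as $t\downarrow t_0$. By self-similarity, $P\{Q(U(t))=0\}$ does not depend on $t$. It follows that $P(E\cap\{Q(U(t))\ne0\})\to0$. On $E$, the implicit function theorem gives a random constant $L$ such that, for small $h>0$, the equation $Q(U(t_0+h))=0$ implies $|Y(t_0+h)-Y(t_0)|\le Lh$. Since $H<1$, for each $s\in[0,1]$,
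\[
\I_E\,h^{-H}\{Y(t_0+hs)-Y(t_0)\}\to0\quad\text{in probability as }h\downarrow0.
\]
The process that multiplies $\I_E$ has the law of $Y$. So for any finite set of times, $Y$ vanishes at all of them with probability at least $P(E)$. Hence $P(E)\le P(Y\equiv0)=0$, which proves the claim.

We apply the claim three times. The choice $Q=y$ gives $Y(t_0)\ne0$ a.s., so $F$ has no atom at $0$. The choice $Q=by-a$ gives $B(t_0)Y(t_0)\ne A(t_0)$ a.s., because $A(t_0)>0$ forces $B(t_0)\ne0$ at a zero. Finally, for $x\ne0$ take $Q=y^2-x^2(a-2by+y^2/3)$. The identity
\[
y\,\partial_yQ-2Q=2x^2(a-by)
\]
shows that, almost surely, $Q$ and $\partial_yQ$ do not both vanish at $U(t_0)$. Thus $P\{Q(U(1))=0\}=P\{Q(U(t_0))=0\}=0$. Since $Q(U(1))=Y(1)^2-x^2D^2$, there is no atom at $x$.
\end{proof}

By P\'olya's theorem, $F(x)$ may therefore be replaced by $P(T_n^*\le x)$ in all the convergence statements below.

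To measure the effect of the centering, define for a probability measure $\lambda$ on $\mathbb R\times[0,\infty)$
\[
\Psi(\lambda,u)=\int\arctan\{(y-u)/z\}\,\lambda(dy,dz).
\]
This is non-increasing in $u$, and it is weakly continuous in $\lambda$ at $\nu$. Put $c_\nu=\E[D/\{D^2+(|Y(1)|+1)^2\}]$, which lies in $(0,1)$. Integration by parts and differentiation in $u$ give, respectively,
\begin{equation}\label{eq:Psi}
|\Psi(\nu_{n,b},u_{n,b})-\Psi(\nu,0)|\le\pi\Delta_{n,b},\qquad
|\Psi(\nu,\pm v)-\Psi(\nu,0)|\ge c_\nu v\quad(0<v\le1).
\end{equation}

\begin{lemma}\label{lem:center}
Fix an outcome and a sequence of pairs $(n,b)$ along which $\nu_{n,b}\to\nu$ weakly. Along this sequence, $\Delta_{n,b}\to0$ if and only if $u_{n,b}\to0$.
\end{lemma}

\begin{proof}
If $u_{n,b}\to0$, use the continuous mapping theorem, Lemma \ref{lem:cont} and P\'olya's theorem. If $u_{n,b}\ge v$ along a subsequence for some $v\in(0,1]$, then along it
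\[
\limsup\Psi(\nu_{n,b},u_{n,b})\le\Psi(\nu,v)\le\Psi(\nu,0)-c_\nu v.
\]
So $\Delta_{n,b}\not\to0$ by (\ref{eq:Psi}). The case $u_{n,b}\le-v$ is symmetric.
\end{proof}

The next lemma compares neighboring block sizes.

\begin{lemma}\label{lem:near}
Let $0<\eta<1$. For all large $\beta$, all $\beta\le b\le(1+\eta)\beta$ and all $i$,
\[
|V_{i,b}-V_{i,\beta}|_1\le7\big(\eta M_{i,\beta}+M_{i+\beta,\lceil\eta\beta\rceil}\big)/a_\beta,
\]
where $|\cdot|_1$ is the $\ell^1$ norm on $\mathbb R^2$.
\end{lemma}

\begin{proof}
Write $s_k=S_i(k)$, $M=M_{i,\beta}$ and $M'=M_{i+\beta,\lceil\eta\beta\rceil}$, so that $|s_k-s_\beta|\le M'$ for $\beta\le k\le b$. Let $e_k=s_k-ks_b/b$. Let $e_k'=s_k-ks_\beta/\beta$ for $k\le\beta$, and $e_k'=0$ for $k>\beta$. Then
\[
e_k-e_k'=
\begin{cases}
k(1/\beta-1/b)s_\beta-(k/b)(s_b-s_\beta),&k\le\beta,\\
(s_k-s_\beta)+(1-k/b)s_\beta-(k/b)(s_b-s_\beta),&\beta<k\le b.
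\end{cases}
\]
In both cases $|e_k-e_k'|\le\eta M+2M'$. Taking root mean squares over $k\le b$ gives $|D_{i,b}-(\beta/b)^{1/2}D_{i,\beta}|\le\eta M+2M'$. Since $D_{i,\beta}\le2M$ and $1-(\beta/b)^{1/2}\le\eta/2$, we get $|D_{i,b}-D_{i,\beta}|\le2\eta M+2M'$.

For large $\beta$, regular variation gives $|a_\beta/a_b-1|\le\eta$ throughout the range of $b$. Hence $a_\beta|V_{i,b}-V_{i,\beta}|_1\le2(2\eta M+3M')+3\eta M$.
\end{proof}

The last lemma controls all large sample sizes at once.

\begin{lemma}\label{lem:max}
Let $\{\zeta_i\}$ be stationary with $|\zeta_i|\le1$, and suppose that
\begin{equation}\label{eq:mgf}
\E\exp\Big(t\sum_{i=1}^k\zeta_i\Big)\le\exp(t^2k\Lambda/8),\qquad t\in\mathbb R,\ k\le N.
\end{equation}
Then for $0<\epsilon<1$,
\[
P\Big(\sup_{n\ge N/2}\Big|\frac1n\sum_{i=1}^n\zeta_i\Big|>4\epsilon\Big)\le\frac2\epsilon\exp(-2\epsilon^3N/\Lambda).
\]
\end{lemma}

\begin{proof}
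Let $k=\lceil\epsilon N\rceil$ and $A_i=k^{-1}(\zeta_i+\cdots+\zeta_{i+k-1})$. Chernoff's bound gives $P(|A_1|>\epsilon)\le2\exp(-2\epsilon^2k/\Lambda)$. For $n\ge N/2$, the sums $\sum_{i\le n}\zeta_i$ and $\sum_{i\le n}A_i$ differ by at most $k-1\le2\epsilon n$. Hence
\[
\Big|\frac1n\sum_{i=1}^n\zeta_i\Big|\le3\epsilon+\frac1n\sum_{i=1}^n\I\{|A_i|>\epsilon\}.
\]
By the maximal ergodic theorem, the last average exceeds $\epsilon$ for some $n$ with probability at most $P(|A_1|>\epsilon)/\epsilon$.
\end{proof}

\subsection{The Gaussian subordination case}

Let $\{\mathbf Z_i\}$ be a centered stationary Gaussian process in $\mathbb R^J$ with non-singular finite-dimensional distributions. Let $\rho_{k,b}$ be the canonical correlation between $(\mathbf Z_1,\ldots,\mathbf Z_b)$ and $(\mathbf Z_{k+1},\ldots,\mathbf Z_{k+b})$. The assumptions of \citet{BTZ} are the following.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
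\begin{itemize}
\item[\textbf{A1.}] $X_i=G(\mathbf Z_i,\ldots,\mathbf Z_{i-l})$ for a fixed $l\ge0$, and $\E X_i=\mu$.
\item[\textbf{A2.}] The convergence (\ref{eq:fclt}) holds.
\item[\textbf{A3.}] $b_n\to\infty$, $b_n=o(n)$ and $\sum_{k=0}^n\rho_{k,b_n+l}=o(n)$.
\end{itemize}}}
\medskip

\noindent They conclude that $\widehat F_{n,b_n}(x)\to F(x)$ in probability at continuity points of $F$, and that $\Delta_{n,b_n}\to0$ in probability if $F$ is continuous.

Let $\Lambda_{n,b}$ be the smallest constant such that
\begin{equation}\label{eq:Lambda}
\Var\Big[\sum_{i=1}^nU_i\Big]\le\Lambda_{n,b}\sum_{i=1}^n\Var[U_i]
\end{equation}
whenever each $U_i$ is a linear function of $(\mathbf Z_{i-l},\ldots,\mathbf Z_{i+b-1})$. It is non-decreasing in $n$ and in $b$. The ratio $\kappa_{n,b}=n/\Lambda_{n,b}$ acts as an effective number of independent blocks. Since $|\Cov[U_i,U_j]|\le\rho_{|i-j|,b+l}(\Var[U_i]+\Var[U_j])/2$, we have
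\begin{equation}\label{eq:rho}
\Lambda_{n,b}\le2\sum_{k=0}^n\rho_{k,b+l}.
\end{equation}
Thus A3 implies $\kappa_{n,b_n}\to\infty$.

\begin{lemma}[\citealp{CDP}, Theorem 1(i)]\label{lem:CDP}
Let $(W_1,\ldots,W_k)$ be a centered Gaussian vector, split into blocks $W_i$, with covariance matrix $\Sigma=(\Sigma_{ij})$. If $\Sigma\le\Lambda\,\mathrm{diag}(\Sigma_{11},\ldots,\Sigma_{kk})$, then for all measurable $f_i\ge0$,
\[
\E\prod_{i=1}^kf_i(W_i)\le\prod_{i=1}^k\big(\E f_i(W_i)^\Lambda\big)^{1/\Lambda}.
\]
\end{lemma}

For the overlapping blocks of $\{\mathbf Z_i\}$, the matrix condition is exactly (\ref{eq:Lambda}). Let $\xi_i=g(X_i,\ldots,X_{i+b-1})$ take values in $[0,1]$, and put $\zeta_i=\xi_i-\E\xi_i$. Apply Lemma \ref{lem:CDP} to the functions $e^{t\zeta_i}$, and then Hoeffding's lemma. This shows that (\ref{eq:mgf}) holds with $\Lambda=\Lambda_{N,b}$.

\begin{theorem}\label{thm:main}
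Assume A1 and A2, and let $[\lb_n,b_n]$ be an admissible range.
\begin{itemize}
\item[(i)] We have $\overline\Delta_n\to0$ in probability if, for every $c>0$,
\begin{equation}\label{eq:range}
\sum_{r\ge0:\ 2^r\le b_n/\lb_n}\exp\big(-c\,\kappa_{n,\lfloor2^{-r}b_n\rfloor}\big)\to0.
\end{equation}
\item[(ii)] Suppose that $\kappa_{n,b_n}/\log\log b_n\to\infty$, as is the case when the sum in A3 is $o(n/\log\log b_n)$. Then, up to null sets,
\begin{equation}\label{eq:events}
\{\overline\Delta_n\to0\}=\{\Delta_{n,b_n}\to0\}=\{u_{n,b_n}\to0\}.
\end{equation}
\item[(iii)] Suppose that for some $c,\delta>0$,
\begin{equation}\label{eq:poly}
\kappa_{n,b}\ge c(n/b)^\delta,\qquad1\le b\le n.
\end{equation}
Then $\overline\Delta_n\to0$ in probability, with no further restriction on the range. If $b_n=O(n/(\log n)^\theta)$ for some $\theta>H/\{\delta(1-H)\}$, then $\overline\Delta_n\to0$ almost surely.
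\end{itemize}
\end{theorem}

When $\lb_n=b_n$, condition (\ref{eq:range}) reduces to $\kappa_{n,b_n}\to\infty$. Part (i) therefore contains Theorem 3.1 of \citet{BTZ}, with uniform convergence in $x$ in all cases.

\begin{proof}
Let $\{\varphi_k\}$ be a countable convergence-determining family of functions $\mathbb R^2\to[0,1]$ that are $1$-Lipschitz for $|\cdot|_1$. Write $\lambda\varphi=\int\varphi\,d\lambda$ and $\mathrm{dist}(\lambda,\nu)=\sum_k2^{-k}|\lambda\varphi_k-\nu\varphi_k|$. Steps 1--3 show that
\begin{equation}\label{eq:U}
\max_{\lb_n\le b\le b_n}\mathrm{dist}(\nu_{n,b},\nu)\to0,
\end{equation}
in probability in case (i) and almost surely in case (ii). It suffices to treat one function $\varphi=\varphi_k$.

\step{Step 1: reduction to a grid.}
Fix $0<\epsilon<1$. For $0<\eta<1$ put $\beta_j=\lceil(1+\eta)^j\rceil$ and
\[
\xi_{i,j}=\varphi(V_{i,\beta_j}),\qquad
\xi'_{i,j}=\min\big\{1,\ 7(\eta M_{i,\beta_j}+M_{i,\lceil\eta\beta_j\rceil})/a_{\beta_j}\big\}.
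\]
Both are $[0,1]$-valued functions of $X_i,\ldots,X_{i+\beta_j-1}$. The family $M_{1,b}/a_b$ is tight and $a_{\lceil\eta b\rceil}/a_b\to\eta^H$. We can therefore fix $\eta$ so that, for all large $j$,
\[
\E\xi'_{1,j}\le\epsilon\quad\text{and}\quad|\E\xi_{1,j}-\nu\varphi|\le\epsilon.
\]

Given $b$, let $j=j(b)$ satisfy $(1+\eta)^j\le b<(1+\eta)^{j+1}$. Then $\beta_j\le b\le(1+\eta)\beta_j$. For large $b$, Lemma \ref{lem:near} gives $|\varphi(V_{i,b})-\xi_{i,j}|\le\xi'_{i,j}+\xi'_{i+\beta_j,j}$. If $b\le n/2$, it follows that
\[
\Big|\nu_{n,b}\varphi-\frac1{n-b+1}\sum_{i=1}^{n-b+1}\xi_{i,j}\Big|\le\frac4{n+1}\sum_{i=1}^{n+1}\xi'_{i,j}.
\]
Let $E_j(N)$ be the event that, for some $k\ge N/2$, one of the averages $k^{-1}\sum_{i\le k}\xi_{i,j}$ and $k^{-1}\sum_{i\le k}\xi'_{i,j}$ differs from its mean by more than $5\epsilon$. For all large $b$ we have shown that
\begin{equation}\label{eq:good}
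|\nu_{n,b}\varphi-\nu\varphi|\le30\epsilon\quad\text{for all }n\ge\max(N,2b),\quad\text{outside }E_{j(b)}(N).
\end{equation}
By Lemmas \ref{lem:max} and \ref{lem:CDP},
\begin{equation}\label{eq:bad}
P(E_j(N))\le4\epsilon^{-1}\exp(-2\epsilon^3\kappa_{N,\beta_j}).
\end{equation}

\step{Step 2: convergence in probability.}
Assume (\ref{eq:range}) and take $N=n$. Each index $j=j(b)$ with $\lb_n\le b\le b_n$ has $\lb_n/2\le\beta_j\le b_n$. Assign to it the largest $r$ such that $2^r\le b_n/\lb_n$ and $\beta_j\le2^{-r}b_n$. Then $\beta_j>2^{-r-2}b_n$, so each $r$ is assigned to a bounded number of indices $j$. Since $\kappa_{n,b}$ is non-increasing in $b$, the bounds (\ref{eq:bad}) sum to at most a constant times the sum in (\ref{eq:range}) with $c=2\epsilon^3$. Together with (\ref{eq:good}), this proves (\ref{eq:U}) in probability.

\step{Step 3: almost sure convergence.}
Assume the hypothesis of (ii), and let $N_j=\min\{n:b_n\ge\beta_j\}$. Then $N_j\to\infty$ and
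\[
\frac{\kappa_{N_j,\beta_j}}{\log\log\beta_j}\ge\frac{\kappa_{N_j,b_{N_j}}}{\log\log b_{N_j}}\to\infty.
\]
As $\log\log\beta_j\sim\log j$, the bound (\ref{eq:bad}) gives $\sum_jP(E_j(N_j))<\infty$. So almost surely only finitely many $E_j(N_j)$ occur. If $b\le b_n$, then $n\ge N_{j(b)}$ by definition. Hence (\ref{eq:good}) applies, for all large $n$, to every $b\in[\lb_n,b_n]$. This proves (\ref{eq:U}) almost surely.

\step{Step 4: the centering.}
Fix an outcome for which (\ref{eq:U}) holds. If $u_{n,b_n}\to0$, then (\ref{eq:u}) and Lemma \ref{lem:center}, applied to a maximizing $b$, give $\overline\Delta_n\to0$. This implies $\Delta_{n,b_n}\to0$, which in turn implies $u_{n,b_n}\to0$ by the same lemma. That proves (ii). Part (i) follows in the same way along almost surely convergent subsequences, because $u_{n,b_n}\to0$ in probability.

\step{Step 5: proof of (iii).}
Under (\ref{eq:poly}), the sum in (\ref{eq:range}) is at most $\sum_{r\ge0}\exp\{-c2^{r\delta}(n/b_n)^\delta\}$, which tends to $0$. This gives the first assertion.

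For the second we need a tail bound, which follows from tightness and Lemma \ref{lem:CDP}. Choose $L$ with $P(M_{1,2n}\le La_n)\ge1/2$ for all $n$. On this event $M_{i,b}\le2La_n$ for all $i,b\le n$. Lemma \ref{lem:CDP}, applied to indicators, yields
\[
\tfrac12\le P(M_{1,b}\le2La_n)^{\kappa_{n,b}}\le\exp\{-\kappa_{n,b}P(M_{1,b}>2La_n)\}.
\]
Thus $P(M_{1,b}>2La_n)\le C(b/n)^\delta$ for $b\le n$. Take $b=2^j$ and $n=\lceil2^jj^s\rceil$ with $s>1/\delta$. The Borel--Cantelli lemma and Potter's bounds give
\[
S(n)=O\big(a_n(\log n)^r\big)\quad\text{a.s., for every }r>H/\delta.
\]
Since $\theta(1-H)>H/\delta$, (\ref{eq:u}) shows that $u_{n,b_n}\to0$ almost surely. Finally $\kappa_{n,b_n}\ge c(\log n)^{\theta\delta}$, so (ii) applies.
\end{proof}

\begin{corollary}\label{cor:data}
Assume A1, A2 and (\ref{eq:poly}). Let $\hat b_n$ be any random block size such that $\hat b_n\to\infty$ and $\hat b_n/n\to0$ in probability. Then
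\[
\sup_x|\widehat F_{n,\hat b_n}(x)-P(T_n^*\le x)|\to0\quad\text{in probability.}
\]
If $\hat q$ is the $\alpha_0$-quantile of $\widehat F_{n,\hat b_n}$, where $0<\alpha_0<1$, then $P(\mu\le\bar X_n-\hat qD_{1,n}/n)\to1-\alpha_0$.
\end{corollary}

\begin{proof}
If $\epsilon_n\to0$ slowly enough, then $P(1/\epsilon_n\le\hat b_n\le\epsilon_nn)\to1$. So $\Delta_{n,\hat b_n}\to0$ in probability by Theorem \ref{thm:main}(iii). By Lemma \ref{lem:cont}, $|F(\hat q)-\alpha_0|\le\Delta_{n,\hat b_n}$ and $F(T_n^*)$ is asymptotically uniform. Hence $P(T_n^*\ge\hat q)\to1-\alpha_0$.
\end{proof}

Condition (\ref{eq:poly}) holds in the usual models and needs no smoothness of the spectral density.

\begin{proposition}\label{pro:spec}
Let $0<d<1/2$. Suppose that the spectral density matrix of $\{\mathbf Z_i\}$ lies between two positive multiples of $\mathrm{diag}(f_1,\ldots,f_J)$, where
\[
f_j(\lambda)=\int|1-e^{\mathrm i(\lambda-\omega)}|^{-2d}\,\Pi_j(d\omega)
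\]
and the $\Pi_j$ are finite nonzero symmetric measures on the circle. Then (\ref{eq:poly}) holds with $\delta=1-2d$.
\end{proposition}

\begin{proof}
For the spectral density $|1-e^{\mathrm i\lambda}|^{-2d}$, Theorem 3.1 of \citet{BT} states that $\rho_{k,b}\le C\{b/(k-b)\}^{1-2d}$ for $k>b$. By (\ref{eq:rho}), $\Lambda_{n,b}\le Cb^{1-2d}n^{2d}$ for $b\le n$.

For a scalar spectral density $f$, (\ref{eq:Lambda}) says that $\int|\sum_iP_i|^2f\le\Lambda_{n,b}\sum_i\int|P_i|^2f$ for trigonometric polynomials $P_i$ with frequencies in $[i-l,i+b-1]$. Complex coefficients are allowed, since the real and imaginary parts of $U_i$ can be treated separately. The inequality is therefore preserved by translating $f$, and hence by mixing translates. It passes to independent components by addition. Replacing the spectral density matrix by a comparable one changes only the constant.
\end{proof}

\begin{remark}
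A point mass at $0$ gives every $f\asymp|\lambda|^{-2d}$. This includes all the models of Proposition 3.1 of \citet{BTZ}, so Corollary \ref{cor:data} holds under the hypotheses of their Corollary 3.2. Point masses elsewhere give seasonal long memory. Lebesgue measure gives $f\asymp1$; if all components are of this type, comparison with white noise in (\ref{eq:rho}) gives $\delta=1$.
\end{remark}

\subsection{The short-range dependent case}

Let $\cF_i=\sigma(X_k,k\le i)$, and let $\alpha(k)$ be the strong mixing coefficients of $\{X_i\}$. We consider two alternative assumptions.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{itemize}
\item[\textbf{C1.}] The convergence (\ref{eq:fclt}) holds, and $\sum_k\alpha(k)/k<\infty$.
\item[\textbf{C2.}] $\{X_i\}$ is ergodic, $\E X_0^2<\infty$, $\sum_nn^{-3/2}\|\E[S(n)|\cF_0]\|_2<\infty$, and $\sigma^2=\lim_n\Var[S(n)]/n$ is positive.
\end{itemize}}}
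\medskip

\noindent The series in C2 is the Maxwell--Woodroofe condition. We use two of its known consequences. By Theorem 2.7 of \citet{CM}, for almost every past, the conditional law given $\cF_0$ of the interpolated process $n^{-1/2}S(nt)$ converges in $C[0,1]$ to that of a Brownian motion with variance $\sigma^2$. In particular (\ref{eq:fclt}) holds with $a_n=n^{1/2}$. By Theorem 5.2 of \citet{Cuny}, there are stationary ergodic $\{\cF_i\}$-martingale differences $\zeta_i$ with variance $\sigma^2$ such that
\begin{equation}\label{eq:cuny}
S(n)=\sum_{i=1}^n\zeta_i+o\big((n\log\log n)^{1/2}\big)\quad\text{a.s.}
\end{equation}

\begin{theorem}\label{thm:short}
Assume C1 or C2. Then (\ref{eq:U}) and $\overline\Delta_n\to0$ hold in probability for every admissible range. If $n/(b_n\log\log b_n)\to\infty$, then (\ref{eq:events}) holds.
\end{theorem}

\begin{proof}
In Steps 1--4 above, A1 was used only for (\ref{eq:bad}). We give a substitute. The argument is written for $\xi_{i,j}$ and is the same for $\xi'_{i,j}$. Put $e_{i,j}=\E[\xi_{i,j}|\cF_{i-\beta_j}]$ under C1, and $e_{i,j}=\E[\xi_{i,j}|\cF_{i-1}]$ under C2.

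In both cases $e_{1,j}-\E\xi_{1,j}\to0$ almost surely. Under C1 this holds because
\[
\E|e_{1,j}-\E\xi_{1,j}|=2\Cov\big[\I\{e_{1,j}>\E\xi_{1,j}\},\xi_{1,j}\big]\le2\alpha(\beta_j),
\]
which is summable in $j$. Under C2 it follows from the conditional invariance principle. By dominated convergence and the ergodic theorem, there is a $j_0$ such that
\[
\lim_{k\to\infty}\frac1k\sum_{i=1}^k\sup_{j\ge j_0}|e_{i,j}-\E\xi_{1,j}|<\epsilon\quad\text{a.s.}
\]
So there is an almost surely finite $N_0$ with the following property. For $N\ge N_0$ and $j\ge j_0$, the event $E_j(N)$ requires an average of the $\xi_{i,j}-e_{i,j}$, or of their primed versions, to exceed $4\epsilon$ in absolute value for some $k\ge N/2$.

Along each residue class of $i$ modulo $2\beta_j$, the variables $\xi_{i,j}-e_{i,j}$ are martingale differences whose conditional range has length at most $1$. H\"older's inequality over the classes and the conditional Hoeffding lemma give (\ref{eq:mgf}) with $\Lambda=2\beta_j$. Lemma \ref{lem:max} now bounds the probability of the event just described by the right side of (\ref{eq:bad}), with $N/(2\beta_j)$ in place of $\kappa_{N,\beta_j}$. Steps 2--4 then apply with $\kappa_{n,b}=n/(2b)$, for which (\ref{eq:range}) always holds.
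\end{proof}

\subsection{Further analysis of the block size}

We now determine exactly when the convergence is almost sure. In this subsection
\[
b_n=\lfloor n/K_n\rfloor,\quad\text{where $K_n$ is non-decreasing, $K_n\to\infty$ and $n/K_n\to\infty$.}
\]
The long memory model is
\begin{equation}\label{eq:model}
X_i=G(Z_i),\qquad Z_i=\sum_{j\ge0}\psi_j\varepsilon_{i-j},\qquad\sum_j\psi_j^2=1,\qquad\psi_j\sim cj^{d-1}.
\end{equation}
Here $0<d<1/2$, the $\varepsilon_i$ are i.i.d.\ standard normal, and the spectral density of $\{Z_i\}$ satisfies $f(\lambda)\asymp|\lambda|^{-2d}$. Causal invertible FARIMA processes are examples. We assume that $G$ is non-constant and that $\E|X_0|^p<\infty$ for some $p>1$.

Let $h_r$ be the orthonormal Hermite polynomials and $g_r=\E[G(Z_0)h_r(Z_0)]$. The Hermite rank is $m=\min\{r\ge1:g_r\ne0\}$. Put $\delta=1-2d$ and $H_m=1-m\delta/2$.

\begin{theorem}\label{thm:sharp}
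Consider the following three cases, each with its own condition on $K_n$.
\begin{itemize}
\item[(a)] \emph{Long memory.} Model (\ref{eq:model}) holds with $H_m>1/2$, and $\E|X_0|^p<\infty$ for some $p>1/H_m$. The condition is
\[
K_n^{1-2d}/\log\log n\to\infty.
\]
\item[(b)] \emph{Short memory.} Assumption C2 holds, as it does in model (\ref{eq:model}) when $H_m<1/2$ and $\E X_0^2<\infty$. The condition is
\[
K_n/\log\log n\to\infty.
\]
\item[(c)] \emph{Heavy tails.} $P(|X_0|>x)\asymp x^{-\alpha}$ as $x\to\infty$, where $1<\alpha<2$, and (\ref{eq:fclt}) holds with $a_n=n^{1/\alpha}$. The $X_i$ are i.i.d., or follow (\ref{eq:model}) with $H_m\le1/\alpha$. The condition is
\[
\sum_nn^{-1}K_n^{1-\alpha}<\infty.
\]
\end{itemize}
In each case $\overline\Delta_n\to0$ in probability. If the condition holds, then $\overline\Delta_n\to0$ almost surely. If it fails, then $\limsup_n\Delta_{n,b_n}>0$ almost surely.
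\end{theorem}

We shall have $a_n=n^H$, with $H=H_m$, $1/2$ and $1/\alpha$ respectively. Thus
\begin{equation}\label{eq:x}
u_{n,b_n}=(1+o(1))\,S(n)/x_n,\qquad\text{where }x_n=n^HK_n^{1-H}\text{ is increasing.}
\end{equation}

The proof needs two lemmas. The first collects almost sure bounds of a classical type; compare \citet{Taqqu77} and \citet{Feller}. The use of hypercontractivity for heavy-tailed $G$ follows \citet{SH}. When working with (\ref{eq:model}) in cases (a) and (c), we take $\cF_i=\sigma(\varepsilon_k,k\le i)$. We write $s_k^2=\sum_{j\ge k}\psi_j^2$, so that $s_k^2\asymp k^{-\delta}$.

\begin{lemma}\label{lem:dec}
Assume (\ref{eq:model}) and case (a) or (c). For a large fixed $k$, let $W_i=s_k^{-1}\sum_{j\ge k}\psi_j\varepsilon_{i-j}$ and $Q(n)=\sum_{i\le n}h_m(W_i)$. Then almost surely $Q(n)=O(n^H(\log\log n)^{m/2})$, and
\[
S(n)-g_ms_k^mQ(n)=
\begin{cases}
o(n^H)&\text{in case (a)},\\
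o(x_n)&\text{in case (c), if }\sum_nx_n^{-\alpha}<\infty.
\end{cases}
\]
\end{lemma}

\begin{proof}
We may take $p\le2$. Choose $k$ with $s_k^2\le p-1$. By Mehler's formula, $\E[X_i|\cF_{i-k}]$ is a function of $W_i$ with Hermite coefficients $s_k^rg_r$. By Nelson's hypercontractive inequality \citep[Chapter 5]{Janson}, its $L^2$ norm is at most $\|X_0\|_p$. Hence
\[
X_i-\mu=\sum_{r=0}^{k-1}\zeta_i^{(r)}+g_ms_k^mh_m(W_i)+R_i,\qquad
\zeta_i^{(r)}=\E[X_i|\cF_{i-r}]-\E[X_i|\cF_{i-r-1}],
\]
where $R_i$ is a centered square integrable function of $W_i$ of Hermite rank greater than $m$.

The covariance of $\{W_i\}$ at lag $t$ is asymptotic to $ct^{-\delta}$. So $\|Q(n)\|_2\le Cn^H$, and $\|\sum_{i\le n}R_i\|_2\le Cn^h$ for some $h\in(1/2,H)$. Suppose that the partial sums $\Sigma(n)$ of a stationary sequence satisfy $\|\Sigma(n)\|_q\le Ln^h$ for all $n$, with $q\ge2$ and $h>1/2$. Dyadic decomposition then gives
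\[
\Big\|\max_{n\le2^j}|\Sigma(n)|\Big\|_q\le\sum_{i=0}^j2^{(j-i)/q}L2^{ih}\le C_hL2^{jh}.
\]
With $q=2$, the Borel--Cantelli lemma gives $\sum_{i\le n}R_i=o(n^H)$ almost surely. For $Q$, hypercontractivity gives $\|Q(n)\|_q\le Cq^{m/2}n^H$. Markov's inequality with $q=2\log j$ shows that, for a large $C$,
\[
P\Big(\max_{n\le2^j}|Q(n)|>C2^{jH}(\log j)^{m/2}\Big)\le j^{-2}.
\]
This proves the bound on $Q(n)$.

It remains to treat the martingale differences $\zeta_i^{(r)}$. Let $\chi(t)=t^2$ for $|t|\le1$, and $\chi(t)=2|t|-1$ otherwise. By convexity, $\E\chi(\zeta_i^{(r)}/y)\le4\E\chi(X_0/y)$. Suppose that $y_n\uparrow\infty$ and $\sum_n\E\chi(X_0/y_n)<\infty$. Split $\zeta_n^{(r)}/y_n$ at absolute value $1$, and center both parts conditionally. One part has summable variances and the other has summable $L^1$ norms. So $\sum_n\zeta_n^{(r)}/y_n$ converges almost surely, and $\sum_{i\le n}\zeta_i^{(r)}=o(y_n)$ by Kronecker's lemma.

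In case (a) take $y_n=n^H$, using $\chi(t)\le2|t|^p$ and $pH>1$. In case (c) take $y_n=x_n$, using $\E\chi(X_0/y)\le Cy^{-\alpha}$.
\end{proof}

Necessity cannot be read off from (\ref{eq:events}), because the hypothesis of Theorem \ref{thm:main}(ii) may fail together with the condition on $K_n$. We use a different mechanism. Adding a fraction $\tau$ of new observations changes $\nu_{n,b}$ by only $O(\tau)$ in total variation, but it can move the centering by much more. For $\tau>0$ let $I_j=\{n:2^j\le n\le(1+\tau)2^j\}$.

\begin{lemma}\label{lem:fail}
Let $\{X_i\}$ be adapted to $\{\cF_i\}$, and let (\ref{eq:U}) hold in probability for every admissible range. Let $0<\tau\le c_\nu/9$. Suppose that there are events $B_j\in\cF_{2^{j+1}}$ and numbers $p_j\ge0$ with $\sum_jp_j=\infty$ such that:
\begin{itemize}
\item[(1)] $P(B_j|\cF_{2^j})\ge p_j$ with probability tending to $1$;
\item[(2)] almost surely, for all large $j$, the event $B_j$ implies $\max_{n\in I_j}|u_{n,b_n}|\ge9\tau/c_\nu$.
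\end{itemize}
Then $\limsup_n\Delta_{n,b_n}\ge\tau/\pi$ almost surely.
\end{lemma}

\begin{proof}
Put $v=9\tau/c_\nu$. Let $\Gamma_j\in\cF_{2^j}$ be the event that the inequality in (1) holds and that
\[
|\Psi(\nu_{2^j,b_n},\pm v)-\Psi(\nu,\pm v)|\le\tau\quad\text{for all }n\in I_j.
\]
By (\ref{eq:U}), $P(\Gamma_j)\to1$. So $\E\sum_{j\le k}p_j\I_{\Gamma_j^c}=o(\sum_{j\le k}p_j)$, and therefore $\sum_jp_j\I_{\Gamma_j}=\infty$ almost surely. Since $P(\Gamma_j\cap B_j|\cF_{2^j})\ge p_j\I_{\Gamma_j}$, L\'evy's conditional Borel--Cantelli lemma shows that $\Gamma_j\cap B_j$ occurs infinitely often, almost surely.

Take a large such $j$, and $n\in I_j$ with $|u_{n,b_n}|\ge v$. Suppose that $u_{n,b_n}\ge v$; the other sign is symmetric. The measure $\nu_{n,b_n}$ is a mixture in which $\nu_{2^j,b_n}$ has weight at least $1-2\tau$. Therefore
\[
\Psi(\nu_{n,b_n},u_{n,b_n})\le\Psi(\nu_{2^j,b_n},v)+2\pi\tau\le\Psi(\nu,0)-9\tau+\tau+2\pi\tau\le\Psi(\nu,0)-\tau.
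\]
By (\ref{eq:Psi}), $\Delta_{n,b_n}\ge\tau/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
\emph{Step 1: the hypotheses of the earlier theorems.}
In case (a), the process $n^{-H}Q(\lfloor nt\rfloor)$ converges weakly to a nonzero multiple of the Hermite process of order $m$, which has continuous paths \citep{DM,Taqqu79}. So Lemma \ref{lem:dec} gives (\ref{eq:fclt}). We have $D>0$ a.s.\ because $Y(1/2)-Y(1)/2$ is a nonzero multiple Wiener--It\^o integral, and hence has a density \citep{Shigekawa}.

Next consider (\ref{eq:model}) with $H_m<1/2$ and finite variance. Mehler's formula gives
\[
\big\|\E[X_k-\mu\,|\,\varepsilon_i,\ i\le0]\big\|_2\le Cs_k^m=O(k^{-m\delta/2}).
\]
Since $m\delta>1$, the series in C2 converges. The spectral density of $\{h_m(Z_i)\}$ is a convolution power of $f$, so it is bounded away from zero, and $\sigma^2>0$. Thus C2 holds.

By Proposition \ref{pro:spec}, model (\ref{eq:model}) satisfies (\ref{eq:poly}) with $\delta=1-2d$. We use Theorem \ref{thm:main} for this model in cases (a) and (c), and Theorem \ref{thm:short} in case (b) and for i.i.d.\ data. In all cases (\ref{eq:U}) and $\overline\Delta_n\to0$ hold in probability for every admissible range.

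\step{Step 2: sufficiency.}
In case (c), the condition reads $\sum_nx_n^{-\alpha}<\infty$, and by monotonicity it implies $K_n^{\alpha-1}\ge c\log n$. So in all three cases the condition gives (\ref{eq:events}). By (\ref{eq:x}), it remains to check that $S(n)=o(x_n)$ almost surely.

In cases (a) and (c) this follows from Lemma \ref{lem:dec}; note that $x_n=n^H(K_n^\delta)^{m/2}$ in case (a). For i.i.d.\ data, apply the martingale part of its proof to $X_i-\mu$. In case (b), use (\ref{eq:cuny}) and the theorem of \citet{Stout}: stationary ergodic square integrable martingale differences satisfy
\[
\limsup_n\,(2n\log\log n)^{-1/2}\Big|\sum_{i\le n}\zeta_i\Big|=\|\zeta_1\|_2\quad\text{a.s.}
\]

\step{Step 3: a reduction for necessity in (a) and (b).}
In this step, set $m=\delta=1$ in case (b). In Steps 4 and 5 we construct, for each small $\tau$, events $B_j\in\cF_{2^{j+1}}$ with two properties. First, $P(B_j|\cF_{2^j})\ge j^{-1/2}$ for large $j$. Second, almost surely for all large $j$, the event $B_j$ implies
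\begin{equation}\label{eq:big}
\max_{n\in I_j}|S(n)|\ge c_1(\tau2^j)^H(\log j)^{m/2},
\end{equation}
where $c_1>0$ does not depend on $\tau$.

Suppose that the condition fails. Since $K_n$ is monotone, there is an $A$ such that the set
\[
\mathcal J=\{j:K_{2^{j+1}}^\delta\le A\log j\}
\]
contains all the integers in $[k/2,k]$ for infinitely many $k$. Hence $\sum_{j\in\mathcal J}j^{-1/2}=\infty$. For large $j\in\mathcal J$, (\ref{eq:x}) and (\ref{eq:big}) give $\max_{n\in I_j}|u_{n,b_n}|\ge c_2\tau^H$, with $c_2$ independent of $\tau$. Since $H<1$, this exceeds $9\tau/c_\nu$ when $\tau$ is small. Lemma \ref{lem:fail} then applies, with $p_j=j^{-1/2}$ for $j\in\mathcal J$, and with $p_j=0$ and $B_j$ replaced by $\emptyset$ otherwise.

\step{Step 4: the events in case (a).}
Let $n_j=\max I_j$, $t_j=n_j-2^j$ and $\xi=t_j^{-1/2}\sum_{2^j<i\le n_j}\varepsilon_i$. Write $W_i=w_i\xi+W_i'$ with $w_i=\Cov[W_i,\xi]$. Then $\xi$ is standard normal, and it is independent of the $\sigma$-field $\mathcal G$ generated by $\cF_{2^j}$ and the $W_i'$. We have $w_i=0$ for $i\le2^j$, and
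\[
w_{2^j+t}=s_k^{-1}t_j^{-1/2}\sum_{k\le r<t}\psi_r,\qquad1\le t\le t_j.
\]
Given $\mathcal G$, the sum $Q(n_j)$ is a polynomial of degree $m$ in $\xi$. Its leading coefficient is deterministic:
\[
L_j=(m!)^{-1/2}\sum_{i\le n_j}w_i^m\sim c\,t_j^{1+md-m/2}\sim c(\tau2^j)^H,
\]
with $c$ independent of $\tau$.

Put $y=(\log j)^{1/2}/(m+1)$ and $B_j=\{|Q(n_j)|\ge L_jy^m\}$. This event can fail only if $\xi$ is within distance $y$ of one of the $m$ complex roots. That excludes a set of length at most $2my$, and so leaves length at least $2y$ inside $[-(m+1)y,(m+1)y]$. Therefore
\[
P(B_j|\mathcal G)\ge2y(2\pi j)^{-1/2}\ge j^{-1/2}
\]
for large $j$. Lemma \ref{lem:dec} gives (\ref{eq:big}).

\step{Step 5: the events in case (b).}
Let $\tau\le\sigma/2$. Truncating and conditionally centering the $\zeta_i$ in (\ref{eq:cuny}) gives bounded stationary ergodic martingale differences $\zeta_i'$ with $\|\zeta_i-\zeta_i'\|_2\le\tau$. Let $S'(n)=\sum_{i\le n}\zeta_i'$. By Stout's theorem and the ergodic theorem, almost surely for large $j$,
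\begin{equation}\label{eq:trunc}
\max_{n\in I_j}|S(n)-S'(n)|\le3\tau(2^j\log j)^{1/2},\qquad
\sum_{i\in I_j,\ i>2^j}\zeta_i'^2\ge\sigma^2\tau2^j/5.
\end{equation}

Put $r=\lfloor(\log j)/4\rfloor$ and $y^2=\sigma^2\tau2^j/(200r)$. For large $j$ we have $|\zeta_i'|\le y$. Starting at time $2^j$, run $r$ successive stages. A stage ends when $S'$ has moved by at least $y$ in either direction, or when the end of $I_j$ is reached. Stages that start at the end of $I_j$ are empty.

Let $U$ be the displacement in a stage, and let $W$ be the sum of the $\zeta_i'^2$ in it. Conditionally on the past at the start of the stage, $\E U=0$, $|U|\le2y$ and $\E W=\E U^2\le4y^2$. Hence $P(U\le-y)\le2/3$ and $P(W\ge24y^2)\le1/6$.

Let $B_j$ be the event that $U>-y$ and $W<24y^2$ in every stage. Then $P(B_j|\cF_{2^j})\ge6^{-r}\ge j^{-1/2}$. On $B_j$ the total of the $W$'s is less than $24ry^2<\sigma^2\tau2^j/5$, so by (\ref{eq:trunc}) the end of $I_j$ is not reached. Every stage therefore has $U\ge y$, and $\max_{n\in I_j}|S'(n)|\ge ry/2$. With (\ref{eq:trunc}), this gives
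\[
\max_{n\in I_j}|S(n)|\ge(\sigma\tau^{1/2}/60-3\tau)(2^j\log j)^{1/2},
\]
which is (\ref{eq:big}) for small $\tau$.

\step{Step 6: necessity in case (c).}
Suppose that the series diverges, and take $\tau=c_\nu/27$. Write $N=2^j$, and let $I_j'=\{i\in I_j:i>(1+\tau/2)N\}$. Define
\[
A_i=\{|X_i-\mu|>x_{2N}\},\qquad B_j=\bigcup_{i\in I_j'}A_i,\qquad q_j=P(A_i)\asymp K_{2N}^{1-\alpha}/N.
\]
Then $Nq_j\to0$, $q_j\ge cN^{-2}$ and $\sum_j2^jq_j=\infty$. On $A_i$, one of $|S(i)|$ and $|S(i-1)|$ exceeds $x_{2N}/2$. By (\ref{eq:x}), this gives condition (2) of Lemma \ref{lem:fail}. We verify condition (1) with $p_j=\tau Nq_j/4$. For i.i.d.\ data this is immediate, so assume (\ref{eq:model}).

Given $\cF_N$, the vector $(Z_i)_{i\in I_j'}$ is Gaussian. Its conditional means have variances $s_{i-N}^2=O(N^{-\delta})$, and its conditional covariances are $\Cov[Z_i,Z_{i'}]+O(N^{-\delta})$. With probability tending to $1$, all the conditional means are at most $N^{-\delta/4}$ in absolute value. We work on this event.

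The ratio of the conditional density of $Z_i$ to the standard normal density tends to $1$, uniformly in $i\in I_j'$ and $|z|\le\log N$. Both laws put mass $o(N^{-2})$ outside this interval. Hence $P(A_i|\cF_N)=(1+o(1))q_j$ uniformly in $i$.

Let $\varrho$ be the conditional correlation of $Z_i$ and $Z_{i'}$, where $i\neq i'$. Lemma \ref{lem:CDP} with $\Lambda=1+|\varrho|$ gives
\[
P(A_i\cap A_{i'}|\cF_N)\le(2q_j)^{2/(1+|\varrho|)}.
\]
The correlations of $\{Z_i\}$ at nonzero lags are bounded away from $\pm1$. So for some $\epsilon>0$ and all large $j$, this bound is at most $(2q_j)^{1+2\epsilon}$. If $|i-i'|>N^\epsilon$, then $|\varrho|\log(1/q_j)\to0$ uniformly, and the bound is $O(q_j^2)$. The sum over all pairs is therefore
\[
O(N^{1+\epsilon}q_j^{1+2\epsilon}+N^2q_j^2)=o(Nq_j).
\]
Since $|I_j'|\sim\tau N/2$, Bonferroni's inequality gives $P(B_j|\cF_N)\ge p_j$ for large $j$. Lemma \ref{lem:fail} completes the proof.
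\end{proof}

\begin{remark}
Assumptions A1--A3 alone do not give almost sure convergence. Gaussian FARIMA data with $K_n=\log\log n$ satisfy them, and violate the condition in (a). The hypotheses of Theorem \ref{thm:main} are sharp in two further respects.
\begin{itemize}
\item In case (a), almost sure convergence forces $\kappa_{n,b_n}/\log\log b_n\to\infty$. So the hypothesis of part (ii) is necessary there.
\item For i.i.d.\ $\alpha$-stable data, $\delta=1$ and $H/\{\delta(1-H)\}=1/(\alpha-1)$. By case (c), the almost sure conclusion of part (iii) fails when $\theta$ equals this value.
\end{itemize}
Theorem \ref{thm:sharp} does not cover the finite variance boundary case $H_m=1/2$, or slowly varying factors in (\ref{eq:model}). For such models we have only the conclusions of Theorem \ref{thm:main}.
\end{remark}

\section{Examples}\label{sec:examples}

We return to four models from Section 4 of \citet{BTZ}. In the first three, $\{Z_i\}$ is as in (\ref{eq:model}). In all four, $\overline\Delta_n\to0$ in probability for every admissible range, so the conclusions of Corollary \ref{cor:data} hold.

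\begin{example}
Let $X_i=Z_i^2$, so that $m=2$. If $d<1/4$, SNBS converges almost surely if and only if $K_n/\log\log n\to\infty$. If $d>1/4$, it does so if and only if $K_n/(\log\log n)^{1/(1-2d)}\to\infty$. The exponent of the iterated logarithm thus jumps from $1$ to $2$ where the limit changes from Brownian motion to the Rosenblatt process.
\end{example}

\begin{example}
Let $X_i=G(Z_i)$, where $G$ is increasing and $X_i$ has Student's $t_\alpha$ distribution with $1<\alpha<2$. Then $m=1$. If $d+1/2>1/\alpha$, case (a) applies although the variance is infinite, and the condition is $K_n^{1-2d}/\log\log n\to\infty$. If $d+1/2<1/\alpha$, then (\ref{eq:fclt}) holds with a stable limit by \citet{SH}, and case (c) applies. With $K_n=(\log n)^\theta$, the convergence is then almost sure if and only if $\theta>1/(\alpha-1)$.
\end{example}

\begin{example}
In the stochastic duration model $X_i=\xi_i\exp(Z_i)$, the $\xi_i$ are i.i.d., positive and independent of $\{Z_i\}$, with $P(\xi_i>x)\sim Ax^{-\alpha}$ and $1<\alpha<2$. Suppose that $d+1/2\ne1/\alpha$. By Example 4.3 of \citet{BTZ}, A1 and A2 hold with $J=2$ and $H=\max(1/\alpha,d+1/2)$. Proposition \ref{pro:spec} applies with Lebesgue measure for one component and a point mass for the other. So $\overline\Delta_n\to0$ almost surely if $b_n=O(n/(\log n)^\theta)$ with $\theta>H/\{(1-2d)(1-H)\}$.
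\end{example}

\begin{example}
Let $X_i=\rho|X_{i-1}|+\varepsilon_i$ with $0<\rho<1$. The recursion is a contraction, so $\|\E[X_k-\mu|X_0]\|_2=O(\rho^k)$. The process is ergodic and has $\sigma^2>0$ \citep[Example 4.4]{BTZ}, so C2 holds. The convergence is almost sure if and only if $K_n/\log\log n\to\infty$.
\end{example}

\end{document}
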